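\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\COOT}{\mathrm{COOT}}
\newcommand{\GW}{\mathrm{GW}}

\title{CO-Optimal Transport by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CO-Optimal Transport (COOT) compares two matrices by coupling their rows and their columns. Redko, Vayer, Flamary and Courty, who introduced it, proved that it is a distance up to permutations and that it is equivalent to the Gromov-Wasserstein (GW) problem on squared Euclidean distance matrices. Their proofs use Birkhoff's theorem, two results on bilinear programs and a long trace computation. We prove both theorems at full strength without these tools. The permutations are found by counting equal entries in two lists, and the equivalence with GW by counting the indices that appear in a square. Each argument takes a few lines and relies on no cited result.
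\end{abstract}

\section{Introduction}

Optimal transport (OT) needs a cost between the points being compared, and two datasets described by different features come with no such cost. The GW distance \cite{memoli} deals with this by comparing the pairwise distances inside each dataset. COOT \cite{coot} compares the entries of the data matrices, with one coupling for the samples and another for the features. The theory in \cite{coot} has two main results: the metric property of COOT (Proposition 1 there) and its equivalence with GW (Proposition 3, derived from the concavity statement in Proposition 2).

The delicate part of the metric property is that a zero cost forces the matrices to agree up to permutations. In \cite{coot}, one first moves to an optimal pair of extreme points, by a theorem on bilinear programs, and then identifies these points by Birkhoff's theorem \cite{birkhoff}. The unbalanced version in \cite{tran} is proved by reduction to that result. The extension to general measures in \cite{hyper} describes the zero set through a common refinement of the two spaces instead of permutations.

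The equivalence with GW has been proved several times, in two stages: the GW objective is shown to be concave, and a form of Konno's theorem \cite{konno} then shows that its bilinear relaxation is tight. This scheme was extended to conditionally negative kernels in \cite{sejourne,beier}, and Vayer \cite{vayer} gives a self-contained account based on centering matrices, matrix square roots and midpoint concavity. The shortest earlier route that we know combines the computation of Dumont, Lacombe and Vialard \cite[Eq.~(1.3)]{dumont} for the first stage with polarization, as in \cite[Proposition 13.39]{peyre}, for the second.

In this work, we derive both results directly from the marginal constraints. For the metric property, a one-line count, used twice, replaces both the extreme point theorem and Birkhoff's theorem. For the equivalence with GW, a single observation about indices replaces the term-by-term computations. It gives an identity from which the optimal value and all the minimizers can be read. That identity is implicit in the works just cited, and our contribution to it is the shorter derivation.

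Section 2 recalls COOT and states the metric property, and Section 3 states the relation with GW. Section 4 compares our proofs with earlier ones. The propositions are numbered as in \cite{coot}, and their complete proofs form the supplementary materials.

\section{CO-Optimal transport (COOT)}

\paragraph{Notations.} Weights are probability vectors, possibly with zero entries. For weights $\w,\w'$, the set $\Pi(\w,\w')$ of couplings consists of the nonnegative matrices with row sums $\w$ and column sums $\w'$. The symmetric group on $\{1,\dots,n\}$ is $\mathbb{S}_n$, the Frobenius norm is $\|\cdot\|_F$ and the Kronecker product is $\otimes_K$. The vector $\mathrm{vec}(\pi)$ lists the entries of a matrix $\pi$ row by row.

\subsection{The optimization problem}

Let $\X\in\R^{n\times d}$ and $\X'\in\R^{n'\times d'}$ have rows $\x_i^T$ and $\x_j'^T$, row weights $\w,\w'$ and column weights $\vv,\vv'$. Given a loss $L:\R\times\R\to\R_+$, set
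\begin{equation}\label{eq:coot}
\COOT(\X,\X')=\min_{\pi^s\in\Pi(\w,\w'),\ \pi^v\in\Pi(\vv,\vv')}\ \sum_{i,j,k,l}L(X_{i,k},X'_{j,l})\,\pi^s_{i,j}\,\pi^v_{k,l}.
\end{equation}
This minimum, like those below, is attained by compactness. The sum equals $\mathbb{E}\,L(X_{I,K},X'_{I',K'})$, where $(I,I')$ and $(K,K')$ are independent pairs of random indices with laws $\pi^s$ and $\pi^v$.

\subsection{Metric properties}

\begin{prop}[COOT is a distance]\label{prop:metric}
Let $L$ be symmetric, with $L(a,b)=0$ if and only if $a=b$. For instance, $L(a,b)=|a-b|^p$ with $p\ge1$.
\begin{enumerate}
\item[(i)] If $n=n'$, $d=d'$ and all weights are uniform, then $\COOT(\X,\X')=0$ if and only if there are $\sigma_1\in\mathbb{S}_n$ and $\sigma_2\in\mathbb{S}_d$ with $X_{i,k}=X'_{\sigma_1(i),\sigma_2(k)}$ for all $i,k$.
\item[(ii)] For all sizes and weights, COOT is symmetric. If $L$ obeys the triangle inequality, then
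\[\COOT(\X,\X'')\le\COOT(\X,\X')+\COOT(\X',\X'').\]
\end{enumerate}
\end{prop}

Extracting a permutation from the support of a coupling requires a matching theorem. Part (i) asks for less: it is enough to match objects that are \emph{equal}, whether or not the coupling puts mass on the matched pair. For this, one only has to compare multiplicities.

A remark following the proposition in \cite{coot} asserts that COOT is positive whenever $n\ne n'$ and $d\ne d'$. We leave it out because it fails for two zero matrices of different sizes. The general zero set is described in \cite[Proposition 2]{hyper}.

\section{Relation with the Gromov-Wasserstein distance}

Take $\C\in\R^{n\times n}$ with weights $\w$ on both rows and columns, and likewise $\C'\in\R^{n'\times n'}$ with weights $\w'$. For real $n\times n'$ matrices $\pi,\gamma$, define the bilinear form
\[F(\pi,\gamma)=\sum_{i,j,k,l}L(C_{i,k},C'_{j,l})\,\pi_{i,j}\,\gamma_{k,l}.\]
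The two problems to be compared are
\[\COOT(\C,\C')=\min_{\pi,\gamma\in\Pi(\w,\w')}F(\pi,\gamma),\qquad \GW(\C,\C')=\min_{\pi\in\Pi(\w,\w')}F(\pi,\pi).\]
By the \emph{Euclidean setting} we mean
\[L(a,b)=(a-b)^2,\qquad C_{i,k}=\|\x_i-\x_k\|^2,\qquad C'_{j,l}=\|\x'_j-\x'_l\|^2,\]
with no restriction on the sizes, dimensions or weights.

\begin{prop}[Concavity]\label{prop:concave}
In the Euclidean setting, GW is a concave quadratic program: on $\Pi(\w,\w')$, the rescaled objective $\frac14F(\pi,\pi)$ agrees with a concave quadratic function of $\mathrm{vec}(\pi)$ whose Hessian is $-4\,\X\X^T\otimes_K\X'\X'^T$.
\end{prop}

The factor $\frac14$ leaves the minimizers unchanged and serves to match the Hessian given in \cite{coot}.

\begin{prop}[Equivalence with GW]\label{prop:gw}
For any loss and any square matrices, $\COOT(\C,\C')\le\GW(\C,\C')$. In the Euclidean setting the two values are equal, and a pair $(\pi,\gamma)$ solves COOT if and only if
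\[\pi\text{ and }\gamma\text{ both solve GW}\qquad\text{and}\qquad \X^T\pi\X'=\X^T\gamma\X'.\]
In particular, $(\pi,\pi)$ then solves COOT whenever $\pi$ solves GW.
\end{prop}

This contains Proposition 3 of \cite{coot} and also says which pairs of GW solutions solve COOT. Our proof of it does not use Proposition \ref{prop:concave}. Both follow from the fact that, in the Euclidean setting, any two couplings satisfy
\begin{equation}\label{eq:key}
F(\pi,\gamma)=\tfrac12F(\pi,\pi)+\tfrac12F(\gamma,\gamma)+4\,\|\X^T(\pi-\gamma)\X'\|_F^2 .
\end{equation}

\paragraph{Illustration.} Let both datasets be the points $0,1\in\R$ with uniform weights. Let $\pi$ fix the two points and let $\gamma$ exchange them. Both are isometries, so $F(\pi,\pi)=F(\gamma,\gamma)=0$. On the other hand, $F(\pi,\gamma)=1$ and $\X^T(\pi-\gamma)\X'=\frac12$, in agreement with \eqref{eq:key}. Thus two solutions of GW need not form a solution of COOT.

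\section{Discussion and conclusion}

For Proposition \ref{prop:metric}(i), the counting argument removes both theorems on which the original proof rests, and we know of no earlier proof that avoids Birkhoff's theorem or an equivalent matching theorem. Part (ii) is the classical gluing argument \cite[Lemma 7.6]{villani}, also used in \cite{coot}. We only write it with random indices, which removes the six-fold sums.

For Proposition \ref{prop:gw}, one paragraph replaces the trace computation of \cite{coot}, its bilinear counterpart and Konno's theorem. It also needs none of the centering, square roots or conditional definiteness used in \cite{vayer}, although that work treats more general losses. The closest argument is in \cite{dumont}, where formula \eqref{eq:DD} below is obtained from the same zero-marginal property. There the square is expanded into three terms, two are cancelled, the third is expanded into nine, and eight of these are cancelled; tightness is then quoted from \cite{sejourne}. We identify the only surviving term at once and obtain every conclusion from the equality case of \eqref{eq:key}. Compared with \cite{dumont} followed by polarization, the gain is therefore a modest one: the proof is shorter, but the underlying mechanism is the same.

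\appendix
\section*{\Large Supplementary materials}

Section A proves the metric property. Section B proves identity \eqref{eq:key} and deduces Propositions \ref{prop:concave} and \ref{prop:gw}. The two sections are independent.

\section{Proofs from Section 2}

\subsection{Counting equal entries}

\begin{lemma}\label{lem:count}
Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be elements of a set, and let $\pi$ be an $m\times m$ coupling of uniform weights such that $a_i=b_j$ whenever $\pi_{i,j}>0$. Then there is $\sigma\in\mathbb{S}_m$ with $a_i=b_{\sigma(i)}$ for all $i$.
\end{lemma}

\begin{proof}
Every value $c$ occurs equally often in the two lists, because
\[\#\{i:a_i=c\}=m\sum_{(i,j):\,a_i=c}\pi_{i,j}=m\sum_{(i,j):\,b_j=c}\pi_{i,j}=\#\{j:b_j=c\}.\qedhere\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:metric}}

\begin{proof}[Proof of (i)]
If the permutations exist, the uniform couplings on their graphs have zero cost. Conversely, let $(\pi^s,\pi^v)$ have zero cost and put $S=\{(k,l):\pi^v_{k,l}>0\}$. Every term of \eqref{eq:coot} vanishes, so
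\[X_{i,k}=X'_{j,l}\qquad\text{whenever }\pi^s_{i,j}>0\text{ and }(k,l)\in S.\]
Apply Lemma \ref{lem:count} to $\pi^s$ and the vectors $a_i=(X_{i,k})_{(k,l)\in S}$ and $b_j=(X'_{j,l})_{(k,l)\in S}$ of $\R^S$. It gives $\sigma_1\in\mathbb{S}_n$ with
\[X_{i,k}=X'_{\sigma_1(i),l}\qquad\text{for all }i\text{ and all }(k,l)\in S.\]
Now apply it to $\pi^v$ and the vectors $a_k=(X_{i,k})_i$ and $b_l=(X'_{\sigma_1(i),l})_i$ of $\R^n$. It gives $\sigma_2\in\mathbb{S}_d$ with $X_{i,k}=X'_{\sigma_1(i),\sigma_2(k)}$ for all $i,k$.
\end{proof}

\begin{proof}[Proof of (ii)]
Transposing both couplings gives the symmetry. Let $(\pi^s,\pi^v)$ be optimal for $(\X,\X')$ and $(\gamma^s,\gamma^v)$ for $(\X',\X'')$. Draw $I'$ with law $\w'$. Given $I'=j$, so that $w'_j>0$, draw $I$ and $I''$ independently with laws $\pi^s_{\cdot,j}/w'_j$ and $\gamma^s_{j,\cdot}/w'_j$. Then $(I,I')$ has law $\pi^s$ and $(I',I'')$ has law $\gamma^s$. Independently, build $(K,K',K'')$ from $\pi^v,\gamma^v$ in the same way. The laws of $(I,I'')$ and $(K,K'')$ are admissible couplings for $(\X,\X'')$, hence
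\begin{align*}
\COOT(\X,\X'')&\le\mathbb{E}\,L(X_{I,K},X''_{I'',K''})\\
&\le\mathbb{E}\,L(X_{I,K},X'_{I',K'})+\mathbb{E}\,L(X'_{I',K'},X''_{I'',K''})\\
&=\COOT(\X,\X')+\COOT(\X',\X'').\qedhere
\end{align*}
\end{proof}

\section{Proofs from Section 3}

\subsection{Counting indices}

\begin{lemma}
In the Euclidean setting, \eqref{eq:key} holds for all $\pi,\gamma\in\Pi(\w,\w')$.
\end{lemma}

\begin{proof}
The rows and columns of $\D=\pi-\gamma$ sum to zero, so any expression that omits one of the indices $i,j,k,l$ sums to zero against $D_{i,j}D_{k,l}$. The loss $L(C_{i,k},C'_{j,l})$ is the square of
\[2\langle\x'_j,\x'_l\rangle-2\langle\x_i,\x_k\rangle+\underbrace{\|\x_i\|^2+\|\x_k\|^2-\|\x'_j\|^2-\|\x'_l\|^2}_{\text{one index each}},\]
and a product of two of these terms contains all four indices only if it is the first times the second. Therefore
\begin{equation}\label{eq:DD}
F(\D,\D)=-8\sum_{i,j,k,l}\langle\x_i,\x_k\rangle\langle\x'_j,\x'_l\rangle D_{i,j}D_{k,l}
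=-8\,\Big\|\sum_{i,j}D_{i,j}\,\x_i\x_j'^T\Big\|_F^2=-8\,\|\X^T\D\X'\|_F^2 .
\end{equation}
Since $\C$ and $\C'$ are symmetric, so is $F$, and the left side equals $F(\pi,\pi)+F(\gamma,\gamma)-2F(\pi,\gamma)$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:concave} and \ref{prop:gw}}

\begin{proof}[Proof of Proposition \ref{prop:concave}]
Fix a coupling $\gamma$ and solve \eqref{eq:key} for $F(\pi,\pi)$. On $\Pi(\w,\w')$, this expresses $\frac14F(\pi,\pi)$ as an affine function of $\pi$ plus the concave function
\[-2\,\|\X^T\pi\X'\|_F^2=\tfrac12\,\mathrm{vec}(\pi)^T\big(-4\,\X\X^T\otimes_K\X'\X'^T\big)\,\mathrm{vec}(\pi).\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gw}]
Restricting COOT to the pairs $(\pi,\pi)$ gives the general inequality. In the Euclidean setting, the three terms on the right of \eqref{eq:key} are at least $\frac12\GW(\C,\C')$, $\frac12\GW(\C,\C')$ and $0$. Hence $F(\pi,\gamma)\ge\GW(\C,\C')$, and the two optimal values agree. A pair solves COOT exactly when all three bounds are equalities, which is the stated condition.
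\end{proof}

\end{document}
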